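\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsthm,amsmath,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\foralls}{\forall^{*}}
\newcommand{\pf}[1]{\mathsf{#1}}
\newcommand{\REAL}{\mathrm{REAL}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\pot}{\operatorname{pot}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Approximate Realizability in Quantified Markov Logic Networks:\\ A Classification of Quantifier Prefixes}
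\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantified Markov Logic Networks (QMLNs) combine $\exists$ and $\forall$ with an averaging quantifier $\foralls$ to describe statistics such as \emph{``everybody knows somebody who knows most people''}. We ask whether given lower bounds on such statistics can be met, up to a given tolerance, in some finite world. For prenex sentences with a common quantifier prefix, over arbitrary relational vocabularies with equality, we give a complete classification. The problem is undecidable exactly if the prefix contains, as a subsequence, one of $\forall\exists\forall$, $\forall\forall\exists$, $\foralls\exists\forall$, $\foralls\forall\exists\foralls$ and $\foralls\forall\foralls\exists$. We also classify the prefixes for a single sentence, where the boundary is different. The undecidable cases involving $\foralls$ rely on the theorem of Bowen, Chapman, Lubotzky and Vidick that refuted the Aldous--Lyons conjecture. Our main technical contribution is an approximate finite model property for the Ackermann class with arbitrarily many averaging quantifiers after its universal quantifier.
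\end{abstract}

\section{Introduction}

Markov Logic Networks \citep{RD06} assign probabilities to possible worlds according to how often certain formulas hold in them. \citet{GJK18} extended them to \emph{Quantified Markov Logic Networks (QMLNs)}. A sentence of a QMLN may interleave the quantifiers $\exists$, $\forall$ and $\foralls$, which are evaluated as a maximum, a minimum and an average over the domain. The resulting number in $[0,1]$ is the \emph{statistic} of the sentence. A central motivation for QMLNs is that they are the maximum entropy distributions with prescribed statistics.

This presupposes that the prescribed statistics are consistent. When the domain is fixed, consistency is a finite question. Statistical knowledge, however, is often stated without a domain, or comes from a population of unknown size. If $\foralls$ is the only quantifier, this causes little trouble: a random sample of bounded size has almost the statistics of the world it is drawn from \citep{KWDS18}, so approximate consistency can be checked on small worlds. \citet{GJK18} close their paper by observing that minimization and maximization stand in the way of such bounds for QMLNs. This raises a basic question. For which statistics can a large world be replaced by a small one at all, by sampling or by any other means? As we shall see, this is the same as asking when approximate consistency is decidable.

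Without $\foralls$, the question is the classical decision problem over finite structures. With equality, a prefix is then undecidable exactly if it contains $\forall\exists\forall$ or $\forall\forall\exists$ as a subsequence \citep{BGG97}. In the present paper we extend this classification to all three quantifiers. We write prefixes as words over $\pf{E}$, $\pf{A}$ and $\pf{R}$, which stand for $\exists$, $\forall$ and $\foralls$ (``random''). A superscript $*$ on these letters is the Kleene star.

\medskip\noindent{\bf Objective and Contributions}
We study \emph{approximate realizability}: given lower bounds on statistics and a tolerance, distinguish the case that some finite world meets the bounds from the case that none meets them within the tolerance. Sentences are prenex, relational and may use equality, and the vocabulary is part of the input. The outcome is as follows.

\begin{center}
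\begin{tabular}{l|l|l}
 & decidable classes & minimal undecidable prefixes\\ \hline
finite sets of sentences & $\pf{E^*\{A,R\}^*}$ & $\pf{AEA}$, $\pf{AAE}$,\\
 & $\pf{E^*R^*AE^*}$ & $\pf{REA}$,\\
 & $\pf{E^*A\{E,R\}^*}$ & $\pf{RAER}$, $\pf{RARE}$\\ \hline
a single sentence & $\pf{E^*RE\{A,R\}^*}$ & $\pf{AEA}$, $\pf{AAE}$,\\
 & $\pf{E^*RER^*AE^*}$ & $\pf{REEA}$, $\pf{RREA}$,\\
 & $\pf{E^*A\{E,R\}^*}$ & $\pf{RAER}$, $\pf{RARE}$
\end{tabular}
\end{center}

\noindent In the upper half, all sentences of a set come from the same class. In each half, every prefix is a subsequence of a prefix on the left or contains a prefix on the right. The cases $\pf{AEA}$ and $\pf{AAE}$ are classical. Our contributions are $(i)$~the other undecidable cases, obtained from the subgroup tests of \citet{BCLV24} and \citet{BCV25}; $(ii)$~decision procedures for all the classes on the left; and $(iii)$~the consequence that the same boundary governs computable bounds on the domain size, and the approximation of the best score of a positively weighted QMLN over all domains.

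\smallskip\noindent{\bf Outline of the Paper}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:initial} reduces the results to three theorems, which are proved in Sections~\ref{sec:hard} to~\ref{sec:ack}. Section~\ref{sec:related} discusses related work and Section~\ref{sec:discussion} open questions.

\section{Background and Notation}\label{sec:background}

We recall sentence statistics and the classical results that we use.

\subsection{Sentences and Statistics}

Vocabularies are finite and relational, and equality is available. A \emph{world} $\omega$ is a structure with a finite nonempty domain $\Delta$. The \emph{atomic type} of a tuple records the atoms, including equalities, that it satisfies. We write $[m]=\{1,\dots,m\}$.

For a prefix $\pi\in\pf{\{A,E,R\}^*}$, a \emph{$\pi$-sentence} consists of the quantifiers spelled by $\pi$ followed by a quantifier-free \emph{matrix}. A prefix \emph{contains} another if the latter arises from it by deleting letters. The \emph{statistic} $Q_\omega$ of a quantifier-free sentence with parameters from $\Delta$ is its truth value, and
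\[
Q_\omega(\exists x\,\beta)=\max_{a\in\Delta}Q_\omega(\beta(a)),\quad
Q_\omega(\forall x\,\beta)=\min_{a\in\Delta}Q_\omega(\beta(a)),\quad
Q_\omega(\foralls x\,\beta)=\frac1{|\Delta|}\sum_{a\in\Delta}Q_\omega(\beta(a)).
\]
This is the semantics of \citet{GJK18}. Equivalently, $Q_\omega(\alpha)$ is the winning probability of a \emph{maximizer} who chooses the $\exists$-variables and wants the matrix to hold, while an opponent chooses the $\forall$-variables and chance chooses the $\foralls$-variables. We write $Q_{\omega,\mu}$ if chance uses a distribution $\mu$ instead of the uniform one.

For our purposes, a \emph{QMLN} is a finite set $\Phi$ of pairs $(\alpha,w)$ with positive rational weights $w$. On a fixed domain, the probability of a world is proportional to the exponential of its \emph{score} $\sum_{(\alpha,w)\in\Phi}w\,Q_\omega(\alpha)$, so maximum a posteriori inference maximizes the score. We let $\val(\Phi)$ be the supremum of the scores of all worlds, of all sizes.

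\subsection{Classical Results}

\begin{fact}[\citealp{Gol84}; \citealp{BGG97}, Chapters 3 and 4]\label{fact:classical}
With equality, finite satisfiability is undecidable for $\pf{AEA}$-sentences and for $\pf{AAE}$-sentences.
\end{fact}

An \emph{Ackermann sentence} is a relational sentence, possibly with equality, whose prefix is in $\pf{E^*AE^*}$.

\begin{fact}[\citealp{BGG97}, Chapter 6]\label{fact:ack}
Every satisfiable Ackermann sentence has a finite model. Hence satisfiability of these sentences is decidable, and a finite model can be computed when one exists.
\end{fact}

\begin{fact}[\citealp{Erd64}; \citealp{GRS90}]\label{fact:ramsey}
Given $m$, $N$, $l$ and a number of colours, the following hold for all $p$ above a computable bound. Every subset of $[p]^m$ of density at least $1/2$ includes a product of $m$ sets of size $N$. Every colouring of $\binom{[p]}{l}^m$ is constant on $\binom{X_1}{l}\times\dots\times\binom{X_m}{l}$ for some sets $X_j$ of size $N$.
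\end{fact}

\section{Approximate Realizability}\label{sec:problem}

\begin{definition}[Realization]
A \emph{constraint set} is a finite set $\mathcal C=\{(\alpha_1,q_1),\dots,(\alpha_h,q_h)\}$ of sentences with rational bounds $q_i\in[0,1]$. A world $\omega$ \emph{$\varepsilon$-realizes} $\mathcal C$ if $Q_\omega(\alpha_i)\ge q_i-\varepsilon$ for all $i$. It \emph{realizes} $\mathcal C$ if this holds with $\varepsilon=0$.
\end{definition}

The problem $\REAL(\pi)$ is the following.
\begin{itemize}
\item {\bf Input:} a constraint set $\mathcal C$ of $\pi$-sentences over any vocabulary, and a rational $\varepsilon>0$.
\item {\bf Problem:} answer \emph{yes} if some world realizes $\mathcal C$, and \emph{no} if no world $\varepsilon$-realizes $\mathcal C$.
\end{itemize}
In the remaining case either answer is allowed. The problem is \emph{decidable} if some algorithm always halts with an allowed answer. Its restriction to one constraint is $\REAL_1(\pi)$.

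\begin{example}
A bound of $0.6$ on the $\pf{AER}$-sentence
$\forall x\exists y\foralls z\colon \mathsf{knows}(x,y)\wedge\mathsf{knows}(y,z)$
says that everybody knows somebody who knows at least $60\%$ of the population. A bound of $0.9$ on the $\pf{REA}$-sentence
$\foralls x\exists y\forall z\colon \mathsf{mentors}(y,z)\Leftrightarrow z=x$
says that at least $90\%$ of the population have a mentor to themselves. \hfill$\triangle$
\end{example}

\begin{theorem}\label{thm:main}
Let $\pi$ be a prefix. Over arbitrary relational vocabularies with equality,
\begin{enumerate}
\item $\REAL(\pi)$ is decidable iff $\pi$ contains none of $\pf{AEA}$, $\pf{AAE}$, $\pf{REA}$, $\pf{RAER}$, $\pf{RARE}$;
\item $\REAL_1(\pi)$ is decidable iff $\pi$ contains none of $\pf{AEA}$, $\pf{AAE}$, $\pf{REEA}$, $\pf{RREA}$, $\pf{RAER}$, $\pf{RARE}$.
\end{enumerate}
\end{theorem}

A \emph{size bound} for a class of constraint sets is a function $B$ such that every realizable $\mathcal C$ in the class is $\varepsilon$-realized by a world with at most $B(\mathcal C,\varepsilon)$ elements, for every rational $\varepsilon>0$.

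\begin{corollary}\label{cor:main}
In the same setting, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The prefix $\pi$ contains none of the five prefixes in Point~1 of Theorem~\ref{thm:main}.
\item Constraint sets of $\pi$-sentences have a computable size bound.
\item Given a QMLN $\Phi$ of $\pi$-sentences with positive rational weights and a rational $\varepsilon>0$, one can compute $\val(\Phi)$ up to additive error $\varepsilon$.
\end{enumerate}
The same holds for single sentences, with the six prefixes in Point~2.
\end{corollary}

\begin{remark}
The tolerance is essential. A statistic equals $1$ iff the sentence is true after replacing $\foralls$ by $\forall$. By Fact~\ref{fact:classical}, exact realizability is thus undecidable already for $\pf{RRE}$.
\end{remark}

\section{Initial Observations}\label{sec:initial}

We collect three simple tools and then explain how the classification follows from the later sections.

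\subsection{Basic Tools}

\begin{proposition}\label{prop:size}
On any class of constraint sets, approximate realizability is decidable iff there is a computable size bound.
\end{proposition}
\begin{proof}
Given a size bound, answer \emph{yes} iff a world within the bound $\varepsilon$-realizes $\mathcal C$. Conversely, run the decision procedure. If it says \emph{no}, then $\mathcal C$ is not realizable and any bound will do. If it says \emph{yes}, then an $\varepsilon$-realizing world exists, and we find one by search.
\end{proof}

\begin{lemma}\label{lem:tv}
If $\alpha$ has at most $k$ quantifiers and $\mu,\nu$ have total variation distance at most $\delta$, then $|Q_{\omega,\mu}(\alpha)-Q_{\omega,\nu}(\alpha)|\le k\delta$.
\end{lemma}
\begin{proof}
Minima and maxima do not increase a uniform error, and each average adds at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $X_\bu\in[0,1]$ be random variables indexed by the injective $r$-tuples over $[m]$, such that the variables of any two disjoint tuples are independent. Then their average has variance at most $r^2/m$.
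\end{lemma}
\begin{proof}
At most a fraction $r^2/m$ of all pairs of tuples intersect, and the other pairs have covariance $0$.
\end{proof}

\subsection{Reduction to Three Classes}

Let
\[
\mathcal P_1=\pf{E^*RE\{A,R\}^*},\qquad \mathcal P_2=\pf{E^*RER^*AE^*},\qquad \mathcal P_3=\pf{E^*A\{E,R\}^*}.
\]
A sentence with prefix in $\mathcal P_1$ or $\mathcal P_2$ has the form $\exists\bc\,\foralls x\,\exists y\,\beta$. A set of such sentences is \emph{thin} if this variable $y$ occurs in the matrix of at most one of them. We will prove decidability for thin sets over $\mathcal P_1$ and over $\mathcal P_2$ (Theorem~\ref{thm:thin}) and for all sets over $\mathcal P_3$ (Theorem~\ref{thm:ack}). The new undecidable cases are in Theorem~\ref{thm:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from these theorems]
Dummy quantifiers do not change a statistic, so a sentence can be \emph{padded} to any prefix that contains its own. Undecidability thus follows from Fact~\ref{fact:classical} and Theorem~\ref{thm:hard}.

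Suppose that $\pi$ contains none of the six prefixes in Point~2. If it has no $\pf A$, it can be padded into $\mathcal P_3$. Otherwise write $\pi=u\pf Av$ with $u\in\pf{\{E,R\}^*}$. Since $u$ contains neither $\pf{REE}$ nor $\pf{RRE}$, it lies in $\pf{E^*R^*}$ or in $\pf{E^*RER^*}$. If $v$ has no $\pf E$, then $\pi$ can be padded into $\mathcal P_1$. If $v$ has an $\pf E$, then it has no $\pf A$, because $\pf{AEA}$ and $\pf{AAE}$ are excluded. If moreover $u$ has no $\pf R$, then $\pi\in\mathcal P_3$. If $u$ does have an $\pf R$, then $v$ has none, because $\pf{RAER}$ and $\pf{RARE}$ are excluded, and $\pi$ can be padded into $\mathcal P_2$. As singletons are thin, Point~2 follows.

If $\pi$ contains none of the five prefixes in Point~1, the same analysis applies and $u\in\pf{E^*R^*}$. Padding into $\mathcal P_1$ or $\mathcal P_2$ then inserts a dummy $\foralls x\exists y$, so the resulting set is thin.
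\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Points (i) and (ii) are equivalent by Proposition~\ref{prop:size}. Assuming (i), run the decision procedure with tolerance $1/j$ on all vectors of bounds $q_i\in\{0,1/j,\dots,1\}$. The largest $\sum_i w_iq_i$ with answer \emph{yes} is within $\sum_i w_i/j$ of $\val(\Phi)$. If (i) fails, give weight $1$ to the sentences of Fact~\ref{fact:classical} or Theorem~\ref{thm:hard}. Approximating $\val$ would separate $1$ from $0$, or $1-\eta$ from $1-3\eta$, or $2-2\eta$ from $2-3\eta$, and so solve an undecidable problem. The argument for single sentences is the same.
\end{proof}

\section{A Reduction from Subgroup Tests}\label{sec:hard}

\paragraph{Overview.}
A tolerance lets a small fraction of the elements violate a $\foralls$-constraint, and this is enough to cut the grids of classical undecidability proofs into bounded pieces. We therefore start from a problem that already tolerates such errors.

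A \emph{test} consists of a finite set $\Sigma$ of generators, a finite set $K$ of words over the generators and their inverses, and a family $\mathcal D$ of subsets of $K$. An \emph{action} assigns to each generator a permutation of a finite nonempty set $X$. We write $xw$ for the result of applying the letters of $w$ to $x$ from left to right, and $e$ for the empty word. An element $x$ \emph{passes} if $\{w\in K\mid xw=x\}\in\mathcal D$. The \emph{defect} of the action is the fraction of elements that do not pass.

\begin{fact}[\citealp{BCLV24}, Section 7, with \citealp{BCV25}, Theorem 1.1]\label{fact:al}
From a Turing machine one can compute a test and a rational $\lambda\in(0,1]$ with the following properties. If the machine halts, there are actions of arbitrarily small defect. If it does not halt, every action has defect at least $\lambda$.
\end{fact}

In the cited papers a test is a distribution over finitely many pairs $(K,\mathcal D)$, and its optimal acceptance probability over finite actions, the \emph{sofic value}, is $1$ or at most $1-\lambda$. Our form follows by taking the conjunction of the pairs of positive probability.

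\paragraph{Two Generators.}
We normalize tests by a wreath product argument in the style of \citet{NN59}.

\begin{lemma}\label{lem:two}
In Fact~\ref{fact:al} we may assume that $\Sigma=\{a,t\}$, that $K$ consists of all words of length at most some $L\ge1$, and that in the halting case the actions can be chosen arbitrarily large and such that $t$ has no fixed point.
\end{lemma}
\begin{proof}
Let $\Sigma=\{s_1,\dots,s_k\}$, $N=2^{2k+2}$ and $[p,q]=pqp^{-1}q^{-1}$. Put $a_l=t^{2^l}at^{-2^l}$ for $l\in[2k]$, and substitute for $s_j$ in the test the word
\[
u_j=\prod_{i=0}^{N-1}t^i\,[a_{2j-1},a_{2j}]\,t^{-i}.
\]
An action of $a,t$ gives an action of the $s_j$ with the same defect.

Conversely, let $X$ consist of two disjoint copies of an action of the $s_j$. Each $s_j$ is then a product $pp'$ of two permutations with the same cycle type. So $p'$ is conjugate to $p^{-1}$, and $s_j=[p_{2j-1},p_{2j}]$ for some permutations $p_l$ of $X$. On $X\times\mathbb Z_N$, let $t$ add $1$ to the second coordinate. Let $a$ act as $p_l$ on the layer $X\times\{2^l\}$, for $l\in[2k]$, and trivially on the other layers. Then $a_l$ acts on layer $i$ as $a$ does on layer $i+2^l$.

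If $a_{2j-1}$ and $a_{2j}$ are both nontrivial on layer $i$, then $i+2^{2j-1}\equiv2^l$ and $i+2^{2j}\equiv2^{l'}$ for some $l,l'\in[2k]$. This forces $2^{l'}-2^l=2^{2j-1}$, hence $l=2j-1$ and $i=0$. So the commutator acts as $s_j$ on layer $0$ and trivially elsewhere. Thus $u_j$ acts as $s_j$ on every layer, and the defect is unchanged. Finally, disjoint copies enlarge an action, and $K$ can be enlarged by words that $\mathcal D$ ignores.
\end{proof}

Fix such a test. Note that $|K|\ge5$, and put $\eta=\lambda^2/(8|K|^3)$. Given an action and $\Gamma\subseteq X$, call $x$ \emph{deep} if $xw\in\Gamma$ for all $w\in K$. At most $|K|\,|X\setminus\Gamma|$ elements are not deep. Hence:
\begin{itemize}
\item[$(\ast)$] if the machine does not halt and all deep elements pass, then $X\setminus\Gamma$ has density at least $\lambda/|K|$.
\end{itemize}

\paragraph{The Prefixes $\pf{REA}$, $\pf{REEA}$ and $\pf{RREA}$.}
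We use binary predicates $P_w$ for $w\in K$, where $P_w(x,z)$ is meant to say $z=xw$. For $s\in\{a,t\}$, let $\varphi_s(x,y,z)$ be the quantifier-free conjunction of
\begin{align}
&P_e(x,z)\Leftrightarrow z=x,\label{eq:p1}\\
&\big(P_{sw}(x,z)\Leftrightarrow P_w(y,z)\big)\wedge\big(P_{s^{-1}w}(y,z)\Leftrightarrow P_w(x,z)\big)\quad\text{for }|w|<L,\label{eq:p2}\\
&\{w\in K\mid P_w(x,x)\}\in\mathcal D.\label{eq:p3}
\end{align}
With a further binary predicate $T$, abbreviate $T(x,v)\wedge\neg T(v,x)$ by $x\prec v$. The sentences are
\begin{align*}
\pf{REA}:&\quad \foralls x\exists y\forall z\colon\varphi_a(x,y,z)\quad\text{and}\quad\foralls x\exists y\forall z\colon\varphi_t(x,y,z),\\
\pf{REEA}:&\quad \foralls x\exists y\exists y'\forall z\colon\varphi_a(x,y,z)\wedge\varphi_t(x,y',z),\\
\pf{RREA}:&\quad \foralls x\foralls v\exists y\forall z\colon(x\prec v\wedge\varphi_a(x,y,z))\vee(v\prec x\wedge\varphi_t(x,y,z)).
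\end{align*}

If the machine halts, take an action of defect at most $\eta/2$ on at least $2/\eta$ elements. Interpret $P_w$ as intended and $T$ as a strict linear order. Every passing $x$ satisfies $\forall z\,\varphi_s(x,xs,z)$, so all four statistics are at least $1-\eta$.

Suppose that the machine does not halt, and take any world. Let $\Gamma_s$ be the set of elements satisfying $\exists y\forall z\,\varphi_s$, and let $\Gamma=\Gamma_a\cap\Gamma_t$. For each $s$ and $x\in\Gamma$, choose a witness $y$. By \eqref{eq:p1} and \eqref{eq:p2}, $x$ is the only $z$ with $P_{s^{-1}}(y,z)$. So both witness maps are injective, and we extend them to permutations of the domain.

Let $x$ be deep in this action, and let $w=s'w'\in K$ have first letter $s'$. Then $P_w(x,z)\Leftrightarrow P_{w'}(xs',z)$ by \eqref{eq:p2}, applied at $x$ if $s'$ is a generator and at $xs'$ otherwise. We can continue along $w$, since all elements visited are in $\Gamma$. This gives $P_w(x,z)\Leftrightarrow z=xw$, so $x$ passes by \eqref{eq:p3}.

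By $(\ast)$, the complement of $\Gamma$ has density at least $\lambda/|K|$, and the complement of some $\Gamma_s$ has density at least $\lambda/(2|K|)>3\eta$. Thus the $\pf{REEA}$-statistic and one of the $\pf{REA}$-statistics are below $1-3\eta$. In the $\pf{RREA}$-sentence, a pair $x,v\notin\Gamma_s$ can be won only through the disjunct of the other generator. As $\prec$ is asymmetric, at least half of these pairs are lost. The statistic is therefore at most $1-\lambda^2/(8|K|^2)<1-3\eta$.

\paragraph{The Prefixes $\pf{RAER}$ and $\pf{RARE}$.}
Here no $\forall$ follows the $\exists$, so we cannot state directly that a witness belongs to one element only. Instead, we identify elements by codewords and compare these at a random coordinate $v$. Let $D$ be a power of two with $2(|K|+1)/D\le\eta/2$. For each $w\in K$, use $\log_2D$ binary predicates to represent a symbol $c_w(x,v)\in[D]$. With binary predicates $F_a,F_t$, let
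\[
\chi(x,z,y)=\big(z=x\Rightarrow (F_t(x,y)\wedge y\ne x)\big)\wedge\big(z\ne x\Rightarrow F_a(x,y)\big),
\]
and let $\psi(x,z,v)$ be the conjunction of
\begin{align}
&z\ne x\Rightarrow c_e(x,v)\ne c_e(z,v),\label{eq:c1}\\
&F_s(x,z)\Rightarrow \big(c_{sw}(x,v)=c_w(z,v)\wedge c_{s^{-1}w}(z,v)=c_w(x,v)\big)\quad\text{for }s\in\{a,t\},\ |w|<L,\label{eq:c2}\\
&\{w\in K\mid c_w(x,v)=c_e(x,v)\}\in\mathcal D.\label{eq:c3}
\end{align}
The sentences are $\foralls x\forall z\exists y\foralls v\colon\chi\wedge\psi$ and $\foralls x\forall z\foralls v\exists y\colon\chi\wedge\psi$. Both statistics equal the average of
\[
g(x)=\min_z\ \mathbf 1[\exists y\,\chi(x,z,y)]\cdot\Pr\nolimits_v[\psi(x,z,v)].
\]

If the machine halts, take a large action of defect at most $\eta/2$ in which $t$ has no fixed point. Choose $c_e$ such that $\Pr_v[c_e(x,v)=c_e(x',v)]\le2/D$ for all $x\ne x'$. On a large domain a random choice works, by Hoeffding's inequality. Put $c_w(x,v)=c_e(xw,v)$ and let $F_s$ be the graph of $s$. Then $\exists y\,\chi$ and \eqref{eq:c2} always hold. For passing $x$ and any $z$, one of \eqref{eq:c1} and \eqref{eq:c3} fails for at most a fraction $2(|K|+1)/D$ of the $v$. So the statistic is at least $1-\eta$.

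Suppose that the machine does not halt, and take any world. Let $\theta=1/(2|K|^2)$ and $\Gamma=\{x\mid g(x)\ge1-\theta\}$. Taking $z=x$ in $\chi$ shows that each $x\in\Gamma$ has an $F_t$-successor other than itself. Taking this successor as $z$ gives an $F_a$-successor. Choose one of each.

Assume that distinct $x,x'\in\Gamma$ have the same $F_s$-successor $y$. Since $3\theta<1$, some $v$ satisfies $\psi(x,y,v)$, $\psi(x',y,v)$ and $\psi(x,x',v)$. Then \eqref{eq:c2} gives $c_e(x,v)=c_{s^{-1}}(y,v)=c_e(x',v)$, contradicting \eqref{eq:c1}. So the successor maps again extend to permutations.

Let $x$ be deep. Since $|K|^2\theta<1$, one $v$ satisfies $\psi(xw,xw',v)$ for all $w,w'\in K$. Following $w$ letter by letter as before, \eqref{eq:c2} gives $c_w(x,v)=c_e(xw,v)$. By \eqref{eq:c1}, this equals $c_e(x,v)$ iff $xw=x$, so $x$ passes by \eqref{eq:c3}. By $(\ast)$, the statistic is at most $1-\theta\lambda/|K|<1-3\eta$. We have proved the following.

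\begin{theorem}\label{thm:hard}
From a Turing machine one can compute a rational $\eta>0$ and five sets of sentences: a pair of $\pf{REA}$-sentences, and a single sentence for each of $\pf{REEA}$, $\pf{RREA}$, $\pf{RAER}$ and $\pf{RARE}$. They use only binary predicates and equality, and each set has the following properties.
\begin{enumerate}
\item If the machine halts, then in some world all its statistics are at least $1-\eta$.
\item Otherwise, in every world one of its statistics is below $1-3\eta$.
\end{enumerate}
Hence $\REAL(\pf{REA})$ is undecidable, and so is $\REAL_1$ for the other four prefixes.
\end{theorem}

\section{Small Worlds for Thin Constraint Sets}\label{sec:thin}

\paragraph{Overview.}
The reduction above needs two witness functions. In a thin set there is only one witness function in front of the universal quantifiers. We show that a single function can always be cut into small, almost closed pieces, and we then sample pieces instead of elements. For $\mathcal P_2$, we also build a small pool of witnesses for the trailing existential quantifiers.

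The cutting lemma is a version of the well-known fact that forests have small separators.

\begin{lemma}\label{lem:order}
For every map $f\colon\Delta\to\Delta$ on a finite set there is a linear order on $\Delta$ in which every interval $I$ of length $b$ satisfies $|f(I)\setminus I|\le4\sqrt b$.
\end{lemma}
\begin{proof}
Choose a root on each cycle of $f$, and let $f(x)$ be the parent of every other $x$. List the resulting forest in preorder, visiting siblings in nondecreasing order of subtree size. Each subtree $T(x)$ is an interval beginning with $x$. At most one root in $I$ has its image outside $I$, since only the tree of the last such root can leave $I$.

Every other element of $f(I)\setminus I$ is the parent of an element of $I$ and precedes $I$. It is therefore a proper ancestor of the first element of $I$. Let $u_1,\dots,u_l$ be these elements from the lowest upwards, and let $c_j\in I$ be a child of $u_j$. For $j\ge2$, the child of $u_j$ whose subtree contains $u_{j-1}$ precedes $I$, so it is visited before $c_j$. Hence $T(c_j)$ comes after $T(c_{j-1})$ and is strictly larger. The subtrees $T(c_1),\dots,T(c_{l-1})$ are disjoint and lie in $I$, so $l(l-1)/2\le b$. Altogether, $|f(I)\setminus I|\le\sqrt{2b}+2\le4\sqrt b$.
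\end{proof}

\paragraph{Blocks.}
Let $\mathcal C$ be thin, with $h$ sentences of at most $k$ quantifiers each, and let $\omega$ realize it. Assume $\varepsilon\le1$, and put $\delta=\varepsilon/(5k)$ and $b=\lceil16/\delta^2\rceil$. As we are looking for a size bound, we may assume that $n=|\Delta|$ exceeds any number computable from $\mathcal C$ and $\varepsilon$.

Fix optimal values for the leading existential variables of all sentences. They form a set $C$ of at most $hk$ elements, and we treat them as parameters. Each sentence now reads $\foralls x\exists y\,\beta_i(x,y)$. By thinness, one function $f$ gives optimal values of $y$ for all sentences.

Cut the order of Lemma~\ref{lem:order} into disjoint intervals of length $b$, called \emph{blocks}, leaving fewer than $b$ elements over. Every block $I$ has $|f(I)\setminus I|\le\delta b$. Its \emph{list} is the $2b$-tuple of its elements followed by their images under $f$. Let $\mu$ be uniform on the union of the blocks. For $n\ge b/\delta$, Lemma~\ref{lem:tv} gives
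\begin{equation}\label{eq:vi}
v_i:=\Ex_{x\sim\mu}\big[Q_{\omega,\mu}(\beta_i(x,f(x)))\big]\ge q_i-k\delta .
\end{equation}

\paragraph{The Class $\mathcal P_1$.}
Draw $m$ blocks independently and uniformly. Let $\omega'$ be the substructure on $C$ and the entries of their lists. Let $\mu'$ be the average of the uniform distributions on the drawn blocks. An \emph{address} is an element of $C$ or a place in one of the $m$ lists.

Consider a subformula $\foralls z\,\gamma$ of some $\beta_i$, and fix addresses for its free variables. The function $g(z)=Q_{\omega,\mu}(\gamma(z))$ depends on at most $k$ of the draws. Given these, the averages of $g$ over the other blocks are independent with mean $\Ex_\mu g$. For $m\ge hk/\delta$, Hoeffding's inequality yields
\[
\Pr\big[\,|\Ex_{\mu'}g-\Ex_\mu g|>2\delta\,\big]\le2e^{-2\delta^2(m-k)}.
\]
The same bound holds for the functions averaged in \eqref{eq:vi}. The number of these events is polynomial in $m$. So for a computable $m$ and all large $n$, there is an outcome in which none of them occurs and the blocks are distinct.

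A minimum does not decrease when it is restricted to $\omega'$. By induction, a subformula of $\beta_i$ with $l$ quantifiers and parameters in $\omega'$ thus loses at most $2l\delta$ when we pass from $(\omega,\mu)$ to $(\omega',\mu')$. Since $f(x)\in\omega'$ for all $x$ in the support of $\mu'$, we get $Q_{\omega',\mu'}(\alpha_i)\ge v_i-2k\delta$. The distribution $\mu'$ is within $2\delta$ of the uniform one on $\omega'$. Hence $Q_{\omega'}(\alpha_i)\ge q_i-5k\delta=q_i-\varepsilon$, and $\omega'$ has at most $hk+2bm$ elements.

\paragraph{The Class $\mathcal P_2$.}
We may assume that the sentences were padded at the outset to have the same number $r$ of $\foralls$-variables $\bx=(x_1,\dots,x_r)$, where $x_1=x$. Call a tuple $\bx$ of elements \emph{$i$-winning} if $\omega$ satisfies the remaining part of $\alpha_i$, that is,
\begin{equation}\label{eq:win}
\forall z\exists\mathbf v\colon\varphi_i(\bx,f(x_1),z,\mathbf v).
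\end{equation}
For a sequence of $m$ blocks, a \emph{transversal} is an $r$-tuple with entries from $r$ different members of the sequence. The sequence is \emph{representative} if its blocks are distinct and, for each $i$, a fraction at least $v_i-\delta$ of its transversals is $i$-winning. For a random sequence this fraction has mean $v_i$. Put $m=\lceil4hr^2/\delta^2\rceil$. By Lemma~\ref{lem:var} and Chebyshev's inequality, at least half of all sequences are representative when $n$ is large.

Let $N=2^s$, where $s\ge2$ is fixed below. We apply the first part of Fact~\ref{fact:ramsey} and then its second part with $l=1$ and $l=2$. For large $n$, this gives distinct blocks $I_{j,a}$ with lists $\mathbf p_{j,a}$, for $j\in[m]$ and $0\le a<N$, that have the following properties.
\begin{itemize}[leftmargin=12mm]
\item[(H1)] Every sequence $(I_{j,a_j})_{j\in[m]}$ is representative. The atomic type of $(C,(\mathbf p_{j,a_j})_j)$ does not depend on the $a_j$. Neither do the places in these lists of the $i$-winning transversals, for any $i$.
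\item[(H2)] The atomic type of $(C,(\mathbf p_{j,a_j},\mathbf p_{j,a'_j})_j)$ is the same for all choices with $a_j<a'_j$ for every $j$.
\end{itemize}

Let $D^+$ consist of $C$ and the entries of all these lists. Let $D$ consist of $C$ and the entries of the lists with $a\in\{0,1\}$. For $0\le e<s$, define $\sigma_e\colon D^+\to D$ by fixing $C$ and mapping $\mathbf p_{j,a}$ entrywise to $\mathbf p_{j,\mathrm{bit}_e(a)}$.

Lists may overlap, so we check that $\sigma_e$ is well defined. An equality with an element of $C$, inside one list, or between lists with different $j$ is preserved by (H1). Suppose that $\mathbf p_{j,a}[l]=\mathbf p_{j,a'}[l']$ with $a<a'$. By (H2), this also holds for the pairs $(0,1)$, $(0,2)$ and $(1,2)$. So $\mathbf p_{j,0}[l]=\mathbf p_{j,1}[l]=\mathbf p_{j,1}[l']$, and by (H1) this element also equals $\mathbf p_{j,0}[l']$. The two images therefore agree.

An \emph{$e$-section} consists of $C$ and, for each $j$, the entries of two lists $\mathbf p_{j,a},\mathbf p_{j,a'}$ with $a<a'$, $\mathrm{bit}_e(a)=0$ and $\mathrm{bit}_e(a')=1$. By (H2), $\sigma_e$ maps each $e$-section isomorphically onto $D$.

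Next, consider the structures that have $D$ as an induced substructure and satisfy \eqref{eq:win} for each $i$ and each $i$-winning tuple over the blocks $I_{j,0},I_{j,1}$. One of them is $\omega$. They are described by an Ackermann sentence, which belongs to a finite list computable from $\mathcal C$, $b$ and $m$. By Fact~\ref{fact:ack}, one such structure $\omega_0$ has at most $n_1$ elements, where $n_1$ is computable and independent of $s$. We fix $s$ with $hk+sn_1\le\delta2^s$.

The world $\omega'$ consists of the substructure $D^+$ of $\omega$ and $s$ disjoint copies $Y_0,\dots,Y_{s-1}$ of $\omega_0\setminus D$. Extend $\sigma_e$ by mapping each element of $Y_e$ to its original. A fact over $D^+\cup Y_e$ that mentions an element of $Y_e$ holds iff its image under $\sigma_e$ holds in $\omega_0$. All other new facts are false. For every $e$-section $D'$, the map $\sigma_e$ is now an isomorphism from $D'\cup Y_e$ onto $\omega_0$.

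\paragraph{Correctness.}
Let $\bx$ be an $i$-winning tuple whose entries lie in blocks $I_{j,a}$ with distinct $j$, and let $z\in\omega'$. We claim that for some $e$ there is an $e$-section $D'$ that uses the lists of these blocks and satisfies $z\in D'\cup Y_e$.

For any $e$, a single index $a$ can be completed to a pair as required: add $N-1$ if $\mathrm{bit}_e(a)=0$, and add $0$ otherwise. This proves the claim if $z$ lies in $C$ or in some $Y_e$. If $z$ lies in a list, then at most one $j$ has two prescribed indices. In that case, let $e$ be the highest bit in which they differ.

By (H1), $\sigma_e(\bx)$ is $i$-winning, and by definition $\sigma_e(f(x_1))=f(\sigma_e(x_1))$. So $\omega_0$ has witnesses for $\sigma_e(z)$, and the isomorphism carries them back to $\omega'$. Thus \eqref{eq:win} holds in $\omega'$.

Let $\mu'$ be uniform on the union of the blocks $I_{j,a}$. By (H1), $Q_{\omega',\mu'}(\alpha_i)\ge v_i-\delta-r^2/m\ge v_i-2\delta$. By the choice of $s$ and $b$, the distribution $\mu'$ is within $2\delta$ of the uniform one. Hence $Q_{\omega'}(\alpha_i)\ge q_i-\varepsilon$, and $\omega'$ has at most $hk+2bmN+sn_1$ elements. With Proposition~\ref{prop:size}, we obtain:

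\begin{theorem}\label{thm:thin}
Approximate realizability is decidable for thin constraint sets with all prefixes in $\mathcal P_1$, and for thin constraint sets with all prefixes in $\mathcal P_2$.
\end{theorem}

\section{The Ackermann Class with Averaging}\label{sec:ack}

\paragraph{Overview.}
In the class $\mathcal P_3=\pf{E^*A\{E,R\}^*}$, witnesses need witnesses of their own, and each of them must have the right statistics. A fixed sample may misrepresent some of these unboundedly many elements. We therefore let the sample change slowly from an element to its witnesses, while keeping its own structure almost fixed. Each witness is then judged against a sample that suits it, and errors do not accumulate. The construction takes place in an infinite limit object, whose nonexistence can be detected by linear programming.

\subsection{Ideal Models}

Let $\mathcal C=\{(\alpha_1,q_1),\dots,(\alpha_h,q_h)\}$ have prefixes in $\mathcal P_3$. By padding, each sentence has an $\exists$ before and after its $\forall$, exactly $r\ge1$ quantifiers $\foralls$, and at most $k$ quantifiers. Replace the leading existential variables by constants $\bc$. Replace each other existential variable by a Skolem term $g(x,z_1,\dots,z_j)$, whose arguments are the $\forall$-variable and the preceding $\foralls$-variables. Different sentences get different symbols, and $\ell$ is the total number of function symbols. For an $r$-tuple $\bz$, we write $g(x,\bz)$ for the term that uses the first $j$ entries.

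The matrices become formulas $\psi_i(x,\bz)$. A world realizes $\mathcal C$ iff it has an expansion in which $\Pr_\bz[\psi_i(a,\bz)]\ge q_i$ for all elements $a$ and all $i$.

Add further constants $p_1,p_2,\dots$, called \emph{points}. A \emph{diagram} assigns truth values to all ground atoms, including equalities.

\begin{definition}[Ideal Model]
An \emph{ideal model} of $\mathcal C$ is a probability distribution on diagrams with the following properties.
\begin{itemize}[leftmargin=12mm]
\item[\rm(I1)] It is invariant under finite permutations of the points, and every ground instance of the equality axioms has probability $1$.
\item[\rm(I2)] $\Pr[p_1=p_2]\le1/j$ for all $j\ge1$.
\item[\rm(I3)] Let $i\in[h]$, let $\tau$ be a ground term, and let $\bz_1,\dots,\bz_j$ be $r$-tuples made of $jr$ distinct points that do not occur in $\tau$. The fraction $Y$ of these tuples that satisfy $\psi_i(\tau,\cdot)$ has $\Ex[\max(q_i-Y,0)^2]\le1/j$.
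\end{itemize}
\end{definition}

This is a computable list of rational linear conditions, each on the joint distribution of finitely many atoms. Order it so that the first $L$ conditions include (I2) only for $j\le L$. These conditions form a finite linear program $\mathrm{LP}_L$.

\begin{lemma}\label{lem:lp}
If a world with at least $L$ elements realizes $\mathcal C$, then $\mathrm{LP}_L$ is feasible. If every $\mathrm{LP}_L$ is feasible, then $\mathcal C$ has an ideal model.
\end{lemma}
\begin{proof}
Expand the world as above, and interpret the points by independent uniform elements. Then (I1) holds, and so does (I2) for $j\le L$. Given the values of the points of $\tau$, the variable $Y$ has mean at least $q_i$ and variance at most $1/j$, which gives (I3). The second claim holds because the space of distributions on diagrams is compact and each condition is closed.
\end{proof}

The next three subsections prove the following approximate finite model property. The proof need not be effective.

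\begin{proposition}\label{prop:fmp}
If $\mathcal C$ has an ideal model, then for every $\varepsilon>0$ some world $\varepsilon$-realizes $\mathcal C$.
\end{proposition}

\subsection{Labels and Colours}

We use the Aldous--Hoover representation of exchangeable arrays \citep[Theorem 7.22]{Kal05}. By (I1), it provides measurable functions $F_0,F_1,\dots$ with the following property. The random diagram can be generated from independent uniform \emph{labels} $U_J\in[0,1]$, one for each finite set $J$ of points. Almost surely, its restriction to the terms over any tuple $\bz$ of $j$ distinct points is $F_j((U_J)_{J\subseteq\bz})$, after renaming $\bz$ to $p_1,\dots,p_j$.

For a finite set $P$ of points, almost every labelling of its subsets thus determines a structure $M$, whose elements are the values of the terms over $P$. Almost surely it has the following properties.
\begin{enumerate}[label=(\alph*)]
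\item The atoms over any tuple of $j$ distinct points of $P$ are given by $F_j$, applied to the labels of the subsets of that tuple. In particular, the subsets of $P$ determine substructures of $M$.
\item No term has the same value as a point that does not occur in it.
\item Let $\tau$ be a term over $G\subseteq P$, and let $\bz$ consist of $r$ additional points. If the subsets of $G\cup\bz$ that meet $\bz$ get independent uniform labels, then $\psi_i(\tau,\bz)$ holds with probability at least $q_i$.
\end{enumerate}
For (b), the points have distinct values by (I2). So a term equals at most one of the infinitely many points outside it, and these events are equally likely. For (c), condition on the labels of the subsets of $G$. Disjoint tuples outside $G$ then give independent events of equal probability. The variable $Y$ in (I3) converges to this probability, which is therefore almost surely at least $q_i$.

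Call a labelling \emph{generic} if it satisfies (a)--(c) and so does almost every extension of it to any larger finite set. By Fubini's theorem, almost every labelling is generic, and almost every extension of a generic labelling is generic. We fix a generic value of $U_\emptyset$ once and for all.

Let $\delta>0$ be small. Write $\tp(\mathbf a)$ for the atomic type of $(\bc,\mathbf a)$ in the original relational vocabulary. For $r$ distinct points $\bz$, the type $\tp(\bz)$ is a measurable function of finitely many labels and takes finitely many values. So there is a $d$ such that some function of the first $d$ binary digits of these labels \emph{predicts} $\tp(\bz)$ correctly with probability at least $1-\delta$. We call these digits the \emph{colour} of a label. Let $\psi_0(\tau,\bz)$ denote the event that the prediction for $\bz$ is correct, and let $q_0=1-\delta$. Then (c) also holds for $i=0$.

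Fix $H\ge1$ with $r(1-\delta)^H\le\delta$, and put $t=rH+1$ and $\Lambda=3\ell/\delta$. Finally, let $m$ be sufficiently large in terms of everything chosen so far. The elements of $[m]$ are \emph{positions}, and $\bu$ ranges over injective $r$-tuples of positions. Fix a colour $\xi(I)$ for every nonempty $I\subseteq[m]$ such that:
\begin{itemize}[leftmargin=12mm]
\item[$(\ast\ast)$] for every $T\subseteq[m]$ with $|T|\le t$, and for a uniformly random $\bu$ avoiding $T$, the colours $\xi(J\cup\{u_a\mid a\in A\})$, for $J\subseteq T$ and $\emptyset\ne A\subseteq[r]$, are jointly within total variation distance $\delta$ of independent uniform colours.
\end{itemize}
A random $\xi$ works. Indeed, for fixed $T$, pairwise disjoint tuples see independent uniform patterns of colours. By the bound of \citet[Section 5]{Hoe63} for averages over tuples, the frequency of a pattern deviates from its mean by a given constant with probability $e^{-\Omega(m)}$. There are boundedly many patterns and polynomially many sets $T$.

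\subsection{Moving Samples}

A \emph{sample} in a labelled set $P$ is an injection $S\colon[m]\to P$ such that the label of $S(I)$ has colour $\xi(I)$ for all nonempty $I$. To \emph{refill} a set of positions, we simultaneously add one new point for each of them and place it there. The displaced points stay in $P$. Every new subset of $P$ gets an independent uniform label. If it has the form $S(I)$ in the new sample, we then overwrite the colour of this label by $\xi(I)$. The new labels have a density, so refilling almost surely preserves genericity. We ignore null events from now on.

\begin{definition}[States and Steps]
A \emph{state} consists of a generic labelling, with structure $M$, a sample $S$, and a term $\tau$ none of whose points is in the sample. It is \emph{good} if, for each $i=0,\dots,h$, a fraction at least $q_i-4\delta$ of all $\bu$ satisfies $\psi_i(\tau,S(\bu))$. Otherwise it is \emph{bad}.

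A \emph{step} chooses a function symbol $g$ and a tuple $\bu$ uniformly, and replaces $\tau$ by $g(\tau,S(\bu))$. It then \emph{marks} each position independently with probability $\delta$, and refills the marked positions together with those of $\bu$.
\end{definition}

The \emph{initial states} are random. Starting without points, fill all positions to obtain a sample $S^0$ and a structure $M^0$. The initial state of a constant $c\in\bc$ has sample $S^0$ and $\tau=c$. The initial state of a position $u$ is obtained by setting $\tau=S^0(u)$ and then refilling $u$.

\begin{lemma}\label{lem:refresh}
There is a constant $\kappa$, independent of $m$, with the following properties.
\begin{enumerate}
\item From every state, the state reached after $H$ steps is bad with probability at most $\kappa/m$.
\item For each constant or position and each $0\le j\le H$, the state reached after $j$ steps from its initial state is bad with probability at most $\kappa/m$. Here the probability includes the choice of the initial state.
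\end{enumerate}
\end{lemma}
\begin{proof}
Call a point \emph{new} if it is created during the experiment; in Point~2 all points are new. Name new points by their position and their time of creation.

Condition on the symbols and tuples chosen in the steps. Let $T$ be the set of entries of these tuples, together with $u$ if we start from the initial state of a position $u$. Then $|T|\le t$. Except with probability at most $t^2/m$, no position enters $T$ twice, and we assume this. Condition also on the marks at the positions in $T$. This determines the final term $\tau$ and the set $G$ of its points.

Write $G=G_0\cup G_1$. Here $G_0$ consists of the points of the starting term in Point~1, and is empty in Point~2. The points of $G_0$ are never in the sample during the experiment. The points of $G_1$ occupied pairwise distinct positions of $T$. Finally, condition on the labels of the subsets of $G$. They satisfy (c) almost surely.

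Let $S$ be the final sample and fix $i$. For $\bu$ avoiding $T$, let $X_\bu$ indicate that all points of $S(\bu)$ are new and $\psi_i(\tau,S(\bu))$ holds. By (a), $X_\bu$ is determined by the marks at the positions of $\bu$ and the uniform numbers drawn for the subsets of $G\cup S(\bu)$ that meet $S(\bu)$. These are independent of what we conditioned on, and $X_\bu,X_{\bu'}$ are independent for disjoint $\bu,\bu'$.

To bound the mean, choose $\bu$ uniformly among the tuples avoiding $T$. The marks at $u_1,\dots,u_r$ are independent of this choice. All points of $S(\bu)$ are new with probability at least $1-r(1-\delta)^H\ge1-\delta$. Fix marks for which they are. For $J\subseteq G$ and $\emptyset\ne A\subseteq[r]$, the colour of $J\cup\{S(u_a)\mid a\in A\}$ was overwritten iff this set lay inside the sample just after its creation. This depends on $J$, $A$ and the marks, but not on $\bu$. It requires $J\subseteq G_1$, and then the colour is $\xi(J'\cup\{u_a\mid a\in A\})$, where $J'\subseteq T$ is the set of positions of $J$.

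The map $J\mapsto J'$ is injective. By $(\ast\ast)$, the labels of all these sets are therefore jointly within $\delta$ of independent uniform labels. By (c), the average of the $X_\bu$ has mean at least $q_i-2\delta$. By Lemma~\ref{lem:var} and Chebyshev's inequality, it is below $q_i-3\delta$ with probability at most $r^2/(\delta^2(m-t))$. The tuples that meet $T$ form a fraction at most $rt/m\le\delta$. A union bound over $i$ completes the proof.
\end{proof}

We need states that can be kept good forever. Let $b_j(s)$ be the probability that $j$ steps lead from $s$ to a bad state, and put
\[
\pot(s)=\sum_{j=0}^{H-1}\Lambda^j\,b_j(s).
\]
A state is \emph{safe} if $\pot(s)<1$. Safe states are good, since $b_0(s)\in\{0,1\}$. A step is \emph{successful} if it leads to a safe state and refills at most $2\delta m$ positions. An element of $M$ is \emph{usable} if it is the value of $g(\tau,S(\bu))$ for some choice of $g$ and $\bu$ under which the step succeeds with positive probability.

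\begin{lemma}\label{lem:usable}
In a safe state, for all but a fraction $\delta$ of the tuples $\bu$, all $\ell$ values $g(\tau,S(\bu))$ are usable.
\end{lemma}
\begin{proof}
Let $s'$ be the result of one step from the safe state $s$. By Lemma~\ref{lem:refresh}, for large $m$,
\[
\Ex[\pot(s')]=\sum_{j=0}^{H-1}\Lambda^j\,b_{j+1}(s)\le\frac{\pot(s)}{\Lambda}+\frac{\Lambda^{H-1}\kappa}{m}\le\frac2\Lambda .
\]
So $s'$ is unsafe with probability at most $2/\Lambda$. For large $m$, more than $2\delta m$ positions are refilled with probability at most $1/\Lambda$. Thus at most a fraction $3/\Lambda=\delta/\ell$ of the pairs $(g,\bu)$ has an unusable value.
\end{proof}

By Point~2 of Lemma~\ref{lem:refresh}, each initial state has expected potential $O(1/m)$. By Markov's inequality, we can fix $M^0$, $S^0$ and the initial states so that those of all constants are safe, and so are those of a set $W$ of at least $(1-\delta)m$ positions.

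\subsection{Building a World}

We first build a possibly infinite relational structure $\mathfrak A$. Its \emph{core} is the part of $M^0$ on the values of $\bc$ and the points $S^0(u)$ for $u\in W$. We identify $u\in W$ with $S^0(u)$. By (b), these elements differ from each other and from the constants.

Every element $a$ of $\mathfrak A$ will be assigned a safe state, say with components $M,S,\tau$. A tuple $\bu$ \emph{fits} $a$ if its entries lie in $W$ and $\tp(a,\bu)$ in $\mathfrak A$ equals $\tp(\tau,S(\bu))$ in $M$. By (b), a fitting tuple does not contain $a$. With $\rho=(4r+10)\delta<1$, we maintain the invariant that
\begin{equation}\label{eq:inv}
\text{all but a fraction $\rho$ of the tuples $\bu$ fit $a$.}
\end{equation}
Core elements get their initial states. For them, every tuple over $W\setminus\{a\}$ fits, so \eqref{eq:inv} holds.

\paragraph{Adding Witnesses.}
We process the elements in order of creation. Let $a$ have a state with components $M,S,\tau$. Let $Y$ be the finite set of usable elements of $M$ other than the constants, the value of $\tau$, and the points of the sample. Add a fresh copy $y'$ of every $y\in Y$ to $\mathfrak A$.

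Define a map $\sigma$ into $M$ on the core, $a$ and these copies. It sends constants to their values, $a$ to the value of $\tau$, each $u\in W\setminus\{a\}$ to $S(u)$, and $y'$ to $y$. Since some tuple fits $a$, this is consistent also when constants coincide with each other or with $a$. A fact over the domain of $\sigma$ that mentions one of the new copies holds iff its image holds in $M$. Facts that are never set in this way are false. Processing an element changes no fact about earlier elements.

For each $y\in Y$, choose a successful step whose new term has value $y$, and assign the resulting state to $y'$. To verify \eqref{eq:inv} for $y'$, consider a tuple $\bu$ over $W$ that avoids $a$ and the refilled positions. Suppose that the prediction is correct both for $S(\bu)$ in $M$ and for $S^0(\bu)$ in $M^0$. Both tuples carry the colours given by $\xi$, so they have the same type. The facts that mention $y'$ were copied from $M$, and the step did not change $S(\bu)$. Hence $\bu$ fits $y'$.

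The state of $a$ and the initial state of a constant are good, so each of the two predictions fails for a fraction at most $5\delta$ of the tuples. In total, we have excluded a fraction at most $r\delta+r/m+2r\delta+10\delta\le\rho$. This estimate does not involve the fraction of tuples that fit $a$, which is why errors do not accumulate.

\paragraph{Correctness.}
Play the game for $\alpha_i$ in $\mathfrak A$, with chance choosing uniformly from $W$. The maximizer starts with the constants. Suppose that the opponent picks $a$. For the variable with Skolem symbol $g$, the maximizer evaluates $g(\tau,S(\bu))$ in the state of $a$. This uses only the positions already chosen. She plays a preimage of the value under $\sigma$ if there is one, and anything otherwise. By (b), a value that is a point of the sample is one of the $S(u_j)$ already chosen.

Suppose that $\bu$ fits $a$ and all its Skolem values are usable. Then all the preimages exist, and $\sigma$ preserves the atomic type of the whole play. So the maximizer wins if $\psi_i(\tau,S(\bu))$ holds. By goodness, \eqref{eq:inv} and Lemma~\ref{lem:usable}, all this happens for a fraction at least $q_i-\rho-5\delta$ of the injective tuples over $[m]$. These winning tuples lie in $W^r$, and there are at least $(1-\delta)|W|^r$ injective tuples over $[m]$. So she wins with probability at least $q_i-\rho-6\delta$, for every $a$ and $i$.

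Since $W$ is finite, this last statement is expressed by an Ackermann sentence. The sentence quantifies existentially over $\bc$ and the elements of $W$, which it requires to differ from each other and from $\bc$. It then quantifies universally over $a$, and existentially over one answer for each symbol $g$ and each sequence of preceding chance moves. Its matrix says that enough plays are won for each $i$. By Fact~\ref{fact:ack}, it has a finite model.

In this model, replace every element of $W$ by $N$ twins, and let a relational fact hold iff its projection does. Let chance choose uniformly among all twins. The maximizer follows her strategy on the projected play. Whenever her answer lies in $W$, she takes a twin that has already been played, if there is one. The projection is injective on the played elements, and so preserves their atomic type, unless a chance move hits a class of twins that was played before. This has probability at most $k^2/|W|\le\delta$.

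For large $N$, the uniform distribution on the twins is within $\delta/k$ of the uniform distribution on the whole world. By Lemma~\ref{lem:tv}, the statistic of each $\alpha_i$ is then at least $q_i-\rho-8\delta=q_i-(4r+18)\delta$. As $\delta$ was arbitrarily small, this proves Proposition~\ref{prop:fmp}.

\begin{theorem}\label{thm:ack}
Approximate realizability is decidable for constraint sets with all prefixes in $\mathcal P_3$.
\end{theorem}
\begin{proof}
For $L=1,2,\dots$, answer \emph{yes} if a world with at most $L$ elements $\varepsilon$-realizes $\mathcal C$. Otherwise, answer \emph{no} if $\mathrm{LP}_L$ is infeasible, and continue if it is feasible. After \emph{no}, Lemma~\ref{lem:lp} shows that no world of any size realizes $\mathcal C$, so both answers are allowed. If the procedure never halted, all the programs would be feasible and there would be an ideal model. Proposition~\ref{prop:fmp} would then give an $\varepsilon$-realizing world, which the search would find.
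\end{proof}

\section{Related Work}\label{sec:related}

Sentence statistics and QMLNs are due to \citet{GJK18}, who reduced inference on a given domain to inference in ordinary Markov Logic Networks. \citet{KWDS18} studied the estimation of purely averaging statistics and their realizability across domain sizes. Our argument for $\mathcal P_1$ builds on the same sampling idea. The prefix classification of \citet{KL18} and the results of \citet{Kuz21} on counting quantifiers concern the complexity of weighted model counting when the domain is given.

For prefixes over $\exists$ and $\forall$, Theorem~\ref{thm:main} is the classical classification with equality, completed by \citet{Gol84}; see \citet{BGG97}. We use its undecidable cases and the finite model property of the Ackermann class as ingredients. Homogeneous sequences as in (H1) and (H2) go back to the work of \citet{Ram30} on the class $\pf{E^*A^*}$.

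Quantifiers that refer to a measure have a long history \citep{Kei85}, and the evaluation game is a variant of the games against nature of \citet{Pap85}. Undecidability is known for first-order logics of probability \citep{AH94}, for the $\varepsilon$-logic of \citet{KT13} over finite models \citep{Yan15}, for decidable fragments extended by percentage quantifiers \citep{BOPT21}, and for linear inequalities between homomorphism densities \citep{HN11}. These results concern exact thresholds, whereas we allow a tolerance. \citet{ABL25} study a logic with suprema and averages and prove convergence laws on random graphs. They consider typical values, and we consider extremal ones.

Fact~\ref{fact:al} is the deep input to Section~\ref{sec:hard}, and it is entirely due to \citet{BCLV24} and \citet{BCV25}. What we add are its encodings with three or four quantifiers. The procedure in Theorem~\ref{thm:ack} follows a familiar scheme, also used by \citet{BCLV24}: search for finite objects and, in parallel, refute limit objects by finite relaxations. In their setting the two searches fail to meet. Proposition~\ref{prop:fmp} says that for $\mathcal P_3$ they do.

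\section{Discussion and Future Work}\label{sec:discussion}

We have determined the quantifier prefixes for which lower bounds on QMLN statistics can be checked for approximate consistency over finite worlds, in relational logic with equality. Weakening $\forall$ to $\foralls$ can restore decidability, as it does from $\pf{AAE}$ to $\pf{ARE}$ or $\pf{RAE}$. Yet two statistics with prefix $\pf{REA}$ already rule out any computable bound on the domain size.

Several questions remain. All our reductions use equality and an unbounded number of binary predicates, and we have not classified the equality-free case or fixed vocabularies. Nor have we classified constraint sets that mix prefixes from different decidable classes. Finally, the procedure for $\mathcal P_3$ terminates by a compactness argument and gives no explicit running time. A quantitative version of Proposition~\ref{prop:fmp} would show how large a domain these statistics can require.

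\begin{thebibliography}{99}\small

\bibitem[Abadi and Halpern(1994)]{AH94}
Abadi, M., and Halpern, J.~Y. 1994. Decidability and expressiveness for first-order logics of probability. \emph{Information and Computation} 112.

\bibitem[Adam-Day et~al.(2025)]{ABL25}
Adam-Day, S.; Benedikt, M.; and Larrauri, A. 2025. Convergence laws for extensions of first-order logic with averaging. arXiv:2504.14270.

\bibitem[Bednarczyk et~al.(2021)]{BOPT21}
Bednarczyk, B.; Or{\l}owska, M.; Pacanowska, A.; and Tan, T. 2021. On classical decidable logics extended with percentage quantifiers and arithmetics. In \emph{Proc.\ FSTTCS}.

\bibitem[B\"orger et~al.(1997)]{BGG97}
B\"orger, E.; Gr\"adel, E.; and Gurevich, Y. 1997. \emph{The Classical Decision Problem}. Springer.

\bibitem[Bowen et~al.(2024)]{BCLV24}
Bowen, L.; Chapman, M.; Lubotzky, A.; and Vidick, T. 2024. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

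\bibitem[Bowen et~al.(2025)]{BCV25}
Bowen, L.; Chapman, M.; and Vidick, T. 2025. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

\bibitem[Erd\H{o}s(1964)]{Erd64}
Erd\H{o}s, P. 1964. On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics} 2.

\bibitem[Goldfarb(1984)]{Gol84}
Goldfarb, W.~D. 1984. The unsolvability of the G\"odel class with identity. \emph{Journal of Symbolic Logic} 49.

\bibitem[Graham et~al.(1990)]{GRS90}
Graham, R.~L.; Rothschild, B.~L.; and Spencer, J.~H. 1990. \emph{Ramsey Theory}. Wiley, 2nd edition.

\bibitem[Guti\'errez-Basulto et~al.(2018)]{GJK18}
Guti\'errez-Basulto, V.; Jung, J.~C.; and Ku\v{z}elka, O. 2018. Quantified Markov logic networks. In \emph{Proc.\ KR}. arXiv:1807.01183.

\bibitem[Hatami and Norine(2011)]{HN11}
Hatami, H., and Norine, S. 2011. Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society} 24.

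\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

\bibitem[Kallenberg(2005)]{Kal05}
Kallenberg, O. 2005. \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Keisler(1985)]{Kei85}
Keisler, H.~J. 1985. Probability quantifiers. In \emph{Model-Theoretic Logics}. Springer.

\bibitem[Kuusisto and Lutz(2018)]{KL18}
Kuusisto, A., and Lutz, C. 2018. Weighted model counting beyond two-variable logic. In \emph{Proc.\ LICS}.

\bibitem[Kuyper and Terwijn(2013)]{KT13}
Kuyper, R., and Terwijn, S.~A. 2013. Model theory of measure spaces and probability logic. \emph{Review of Symbolic Logic} 6.

\bibitem[Ku\v{z}elka(2021)]{Kuz21}
Ku\v{z}elka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research} 70.

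\bibitem[Ku\v{z}elka et~al.(2018)]{KWDS18}
Ku\v{z}elka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In \emph{Proc.\ AAAI}.

\bibitem[Neumann and Neumann(1959)]{NN59}
Neumann, B.~H., and Neumann, H. 1959. Embedding theorems for groups. \emph{Journal of the London Mathematical Society} 34.

\bibitem[Papadimitriou(1985)]{Pap85}
Papadimitriou, C.~H. 1985. Games against nature. \emph{Journal of Computer and System Sciences} 31.

\bibitem[Ramsey(1930)]{Ram30}
Ramsey, F.~P. 1930. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30.

\bibitem[Richardson and Domingos(2006)]{RD06}
Richardson, M., and Domingos, P. 2006. Markov logic networks. \emph{Machine Learning} 62.

\bibitem[Yang(2015)]{Yan15}
Yang, G. 2015. Computability of validity and satisfiability in probability logics over finite and countable models. \emph{Journal of Applied Non-Classical Logics} 25.

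\end{thebibliography}

\end{document}
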